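\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ol}{\overline}
\newcommand{\bC}{\bm{C}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bR}{\bm{R}}
\newcommand{\be}{\bm{e}}
\newcommand{\bh}{\bm{h}}
\newcommand{\calE}{\mathcal{E}}

\title{Polynomial-Time SPAM Tolerance for Pauli Error Estimation\\ from Untrusted Gates}
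\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a constant rate of state preparation and measurement (SPAM) error per qubit, O'Donnell and Sharma estimate the Pauli error rates of an $n$-qubit channel from $\exp(O(n^{1/3}))$ uses, and they give evidence that no method does better. We show that the device's own noisy two-qubit gates bring the cost down to $\poly(n)$. The algorithm runs on any connected bounded-degree layout, with no ancillas and no calibration. The SPAM errors may be unknown and correlated. Each layer of two-qubit gates may carry arbitrary unknown noise, provided its fidelity is at least $0.51$.

We prove matching lower bounds. At constant precision and noise, the number of channel uses needed is $n^{\Theta(1)}$ on a line, $\exp(\Theta(\sqrt{\log n}))$ on a square grid, and $(\log n)^{\Theta(1)}$ with all-to-all coupling. We also prove the $\exp(n^{1/3})$ lower bound for all adaptive protocols of constant depth. With perfect gates, depth $\Theta(\log\log n)$ and $\Theta(n/\log n)$ two-qubit gates are necessary and sufficient for polynomial complexity.
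\end{abstract}

\section{Introduction}

After randomized compiling~\cite{WE16}, the noise in an $n$-qubit operation is described by a probability distribution $\pi$ on Pauli operators. \emph{Pauli error estimation} asks for $\pi$ to precision $\eps$ in $\ell_\infty$; that is, for the likely errors and their probabilities. One wants an algorithm that runs in polynomial time, assumes nothing about the correlations in $\pi$, and is not misled by \emph{state preparation and measurement} (SPAM) errors.

Flammia and O'Donnell~\cite{FO21} achieved the first two goals and left the third open. O'Donnell and Sharma~\cite{OS25} handled known depolarizing SPAM, using $\exp(O(n^{1/3}))$ unentangled experiments. They argued that this cost should be unavoidable even with entangling operations.

A device whose noise we want to learn normally has two-qubit gates, and these are often more accurate than its readout. They cannot be trusted, however, since their noise is unknown and may be the very noise under study. This paper determines how much such gates are worth.

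\subsection{Our result}

We give an informal description of the setting here. The details are in Section~\ref{sec:model}.

\paragraph{Setup: the channel.} The unknown channel $\calE$ acts on all $n$ qubits of the device, and there are no other qubits. Its Pauli error rates $\pi$ are arbitrary.

\paragraph{Setup: SPAM.} The initial state and the measurement are fixed but unknown. We assume only that their errors are \emph{local stochastic} with rate $\delta$: if we prepare and immediately measure, any given $s$ qubits all read incorrectly with probability at most $(\delta/2)^s$. The depolarizing model of~\cite{OS25} is the case of equality.

\paragraph{Setup: gates.} Single-qubit gates are taken to be perfect, as is usual in work on Pauli noise learning (e.g.,~\cite{CLO23}). A \emph{layer} is a set of CZ gates on a matching of a coupling graph $\Gamma$. Every layer carries its own unknown $n$-qubit noise channel, of process fidelity at least $1-\gamma$.

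The graph $\Gamma$ is either connected with bounded degree, or complete. In the first case, let $\rad^+(k)$ be the least radius at which every ball has at least $k$ vertices, and let $\rad^-(k)$ be the greatest radius at which every ball has at most $k$ vertices. For the complete graph, put $\rad^+(k)=\lceil\log_2k\rceil$ and $\rad^-(k)=\lfloor\log_2k\rfloor$. In all cases $\rad^+(k)\le k$ for $k\le n$. Implied constants may depend on the degree bound.

\begin{theorem}\label{thm:main}
Let $\delta\le0.99$, $\gamma\le0.49$ and $0<\eps\le1/2$. Put $k=\lceil 8(1-\delta)^{-2}\ln(48n/\eps)\rceil$, and assume $k\le n$. There is an algorithm, given only $\Gamma$, $\eps$ and the bounds $\delta,\gamma$, with the following properties.
\begin{itemize}
\item It runs $m$ nonadaptive experiments, each using the channel once, where
\[
m=\poly(1/\eps)\cdot\log n\cdot\exp\bigl(O(\gamma\cdot\rad^+(k))\bigr)\le\poly(n/\eps).
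\]
If $\gamma=0$, then $m=O(\log(n/\eps)/\eps^2)$.
\item In classical time $\poly(n/\eps)$ it outputs $\tilde\pi$ such that $\|\tilde\pi-\pi\|_\infty\le\eps$ with high probability.
\end{itemize}
\end{theorem}

The dependence on the layout is optimal, up to the difference between $\rad^+$ and $\rad^-$.

\begin{theorem}\label{thm:geometry}
Fix $0<\delta\le0.99$, and let $\gamma\le0.49$ and $\eps\le0.05$. There is a constant $c=c(\delta)>0$ such that, for large $n$, every protocol for the setup above uses the channel at least $\frac13\exp(\gamma\cdot\rad^-(c\ln n))$ times.
\end{theorem}

For fixed positive $\delta,\gamma,\eps$ in these ranges, the two theorems give the following complexities.
\begin{center}
\begin{tabular}{l|l}
Layout & Channel uses\\ \hline
line & $n^{\Theta(\gamma)}$\\
$D$-dimensional grid & $\exp\bigl(\Theta(\gamma\,(\log n)^{1/D})\bigr)$\\
all-to-all & $(\log n)^{\Theta(1)}$
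\end{tabular}
\end{center}

Our last theorem identifies settings in which the lower bound proposed in~\cite{OS25} does hold. All our lower bounds allow adaptivity, ancillas, non-Clifford gates, and many channel uses per experiment. They assume that qubits are measured only at the end of an experiment.

\begin{theorem}\label{thm:barrier}
Fix $0<\delta\le0.99$ and $0<\eps\le0.05$, and let $\Gamma$ be complete.
\begin{enumerate}
\item With perfect gates, $\exp(\Omega(n^{1/3}))$ channel uses are necessary if each experiment has $O(1)$ layers, or if each has $O(n^{2/3})$ two-qubit gates.
\item With perfect gates, $\poly(n)$ channel uses require $\Omega(\log\log n)$ layers and $\Omega(n/\log n)$ two-qubit gates. A single polynomial-time algorithm meets both bounds.
\item If $\gamma=3/4$, then $\exp(\Omega(n^{1/3}))$ channel uses are necessary at any depth.
\end{enumerate}
\end{theorem}

Thus Theorem~\ref{thm:main} needs both the entangling gates and some lower bound on their fidelity. We do not know what happens for $1/2\le\gamma<3/4$.

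Constant fidelity for a whole layer is a strong demand on a large device. But it is also the regime in which $\ell_\infty$ estimation of gate noise has content: if the identity is the most likely error and its probability is below $\eps$, the all-zero estimate is already correct. We have not optimized constants, and the results are meant asymptotically.

\paragraph{Algorithm overview.} There are three stages.

\emph{Stage 1: Echo probes.} We divide the device into connected blocks of $O(\log(n/\eps))$ qubits. On each block we apply one random Pauli rotation, then use the channel, and then undo the rotation. Any nontrivial error on a block has probability $1/2$ of flipping a random half of that block. This remains visible through SPAM (Section~\ref{sec:perfect}).

\emph{Stage 2: Cancelling the gate noise.} The probe is a mirror circuit. Running one of its segments back and forth therefore adds exact copies of the noise that this segment already contributes. A signed average over such repetitions removes the gate noise without learning it (Section~\ref{sec:noisy}).

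\emph{Stage 3: Branch and prune.} We find the likely errors one block at a time.

\subsection{The connection with Population Recovery, and the difficulty of noisy gates}

The evidence in~\cite{OS25} comes from Population Recovery~\cite{DRWY12}. If $\pi$ is supported on $\{I,X\}^n$ and we measure directly after the channel, we see samples from $\pi$ with independent bit flips. Estimating $\pi$ from these takes $\exp(\Theta(n^{1/3}))$ samples~\cite{PSW17,DOS17}. This argument does not cover gates placed between the channel and the measurement.

There are two familiar ways to use such gates, and neither gives Theorem~\ref{thm:main}. The first copies every qubit into a repetition code before measuring~\cite{GTW22,HKBN22}. This takes about $\log n$ ancillas per qubit, all shielded from the channel. The second gathers a global parity onto one qubit, which gives access to the Pauli eigenvalues, and then runs a Goldreich--Levin search (compare~\cite{FW20} and \cite[Section~7]{FO21}). With perfect gates and independent SPAM this takes polynomial time, and we regard that fact as folklore. Its depth, though, is at least the radius of $\Gamma$. With noisy layers the signal can fall to $e^{-\Omega(\gamma n)}$ on a line and $e^{-\Omega(\gamma\sqrt n)}$ on a square grid, which is worse than using no gates.

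So the circuit must be shallow and must use only qubits that the channel acts on. Even then, on a line it may run without a fault only with probability $n^{-\Theta(\gamma)}$, and its faults look just like errors of the channel. Stage~1 deals with the first difficulty and Stage~2 with the second.

\subsection{Prior work, and our improvements}

Flammia and Wallman~\cite{FW20} gave SPAM-robust estimators whose guarantees involve the spectral gap of the channel. They learn a whole channel with $\tilde O(2^n)$ measurements, and a prescribed set of error rates efficiently. Harper, Yu and Flammia~\cite{HYF21} treat sparse channels with random support. Cycle benchmarking~\cite{EWP19} and gate set learning~\cite{CLO23,CZJF24} work with untrusted layers, as we do. The efficient algorithms of~\cite{CZJF24} assume a local noise ansatz. Without one, the signal for a Pauli observable decays exponentially in its weight under per-qubit SPAM.

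For unrestricted channels, the best bound we know that needs no trusted entangling gates is that of~\cite{OS25}, which also supplies the SPAM guarantee for structure learning in~\cite{IRG26}. Compared with it, we use noisy two-qubit gates and obtain polynomial complexity, with no need for the SPAM to be known or independent. Corollary~\ref{cor:mult} adds multiplicative precision with no dependence on the spectral gap. In our model, this is the common generalization of~\cite{FW20} and~\cite{FO21} that the latter paper asks for.

Several ingredients have precedents. Undoing an entangling operation in order to amplify a signal before a noisy readout is known in metrology~\cite{LBS04,DBS16}. Cancelling noise by repeating gates is a form of zero-noise extrapolation~\cite{TBG17}; the closest versions are identity insertion~\cite{HNJB20}, layerwise extrapolation~\cite{RM24}, and truncated Neumann series~\cite{WCW21}. Our hard distributions follow~\cite{PSW17,DOS17} and use a variant of \v{S}palek's dual polynomial~\cite{Spa08}. Lemma~\ref{lem:pullback}, which moves measurement noise backward through any shallow circuit, adapts the proof of the Lov\'asz Local Lemma~\cite{EL75} to operators.

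\section{Preliminaries}

\subsection{Quantum preliminaries}

Random variables are written in boldface. Strings $C\in\{0,1,2,3\}^n$ index the Pauli operators $\sigma_C$, with $0,1,2,3$ standing for $I,X,Y,Z$. The group operation $\oplus$ is defined by $\sigma_{C\oplus D}\propto\sigma_C\sigma_D$. The restriction of $C$ to a set $S$ is $C_S$.

\begin{definition}
Let $\ip CQ$ be $0$ if $\sigma_C$ and $\sigma_Q$ commute, and $1$ otherwise. The \emph{flip pattern} $\ol C\in\{0,1\}^n$ has $\ol C_i=1$ exactly when $C_i\in\{1,2\}$.
\end{definition}

The form $\ip\cdot\cdot$ is bilinear modulo $2$, and $\sigma_C\ket a\propto\ket{a\oplus\ol C}$. If $\bQ$ is uniform, then $\ol{\bQ}$ is uniform and
\begin{equation}\label{eq:orth}
\E\bigl[(-1)^{\ip C{\bQ}}\bigr]=1[C=0^n].
\end{equation}

\begin{definition}
The \emph{Pauli channel} with error rates $\pi$ applies $\sigma_{\bC}$ for $\bC\sim\pi$. Conjugating any channel by a uniformly random Pauli operator (\emph{twirling}) gives a Pauli channel. Its error rates are the \emph{Pauli error rates} of the original channel, and the rate of $0^n$ is the \emph{process fidelity}.
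\end{definition}

Pauli channels commute, and composing them convolves their error rates. We write $*$ for convolution and $\one$ for the point mass at $0^n$. Polynomials are evaluated on signed measures using $*$ as the product. We have $\|\alpha*\beta\|_1\le\|\alpha\|_1\|\beta\|_1$. For a polynomial $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients.

\subsection{Population Recovery}

We use the standard branch-and-prune reduction~\cite{DRWY12,PSW17,FO21} in block form. Given a partition $S_1,\dots,S_b$ of $[n]$, a \emph{prefix} is a string $B$ on $S_1\cup\dots\cup S_t$ for some $t$. Write $\pi(B)$ for the probability that $\bC\sim\pi$ extends $B$.

\begin{proposition}\label{prop:prune}
Suppose all blocks have size at most $k'$. Suppose one experiment yields, for every prefix $B$, an efficiently computable score in $[-W,W]$ whose mean is within $\eps/8$ of $\pi(B)$. Then we can estimate $\pi$ to $\ell_\infty$ precision $\eps$, with failure probability $\zeta$, using
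\[
m=O\bigl(W^2\eps^{-2}(k'+\log(n/\eps\zeta))\bigr)
\]
repetitions and time $\poly(n,m,4^{k'})$.
\end{proposition}

\begin{proof}
Estimate each $\pi(B)$ by its average score. Let $\mathcal P$ consist of all one-block extensions of prefixes with probability at least $\eps/4$. This is a fixed set of size at most $4n4^{k'}/\eps$. By Hoeffding's inequality, except with probability $\zeta$, all estimates on $\mathcal P$ are accurate to $\eps/4$.

Start from the empty prefix. Repeatedly extend the retained prefixes by one block in all ways, and retain the extensions with estimate at least $\eps/2$. By induction, every examined prefix lies in $\mathcal P$ and every retained prefix has probability at least $\eps/4$. Hence at most $4/\eps$ are retained at each step. Every discarded prefix has probability below $3\eps/4$. Output the estimates of the surviving strings, and $0$ elsewhere.
\end{proof}

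\subsection{Complex analysis}

\begin{fact}[Runge's theorem; see {\cite[Ch.~VIII]{Con78}}]\label{fact:runge}
A function analytic on a simply connected open subset of $\mathbb C$ can be approximated by polynomials uniformly on each compact subset.
\end{fact}

\section{Modeling SPAM and gate noise}\label{sec:model}

\begin{definition}\label{def:device}
A \emph{device} consists of an $n$-qubit state $\rho$, a POVM $(M_y)_{y\in\{0,1\}^n}$, and a channel $\mathcal F_G$ of process fidelity at least $1-\gamma$ for each layer $G$. An experiment starts in $\rho$, applies single-qubit gates, layers and the channel $\calE$ in any order, and ends with the POVM. A request for the layer $G$ applies $G$ followed by $\mathcal F_G$. These objects are the same each time they are used.
\end{definition}

Our algorithms always apply the following randomizations, with fresh random bits each time.
\begin{enumerate}
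\item Each use of $\calE$ is twirled.
\item Each layer $G$ is preceded by a random Pauli operator $\sigma$ and followed by $G\sigma G^\dagger$. This twirls $\mathcal F_G$.
\item A random product of $Z$ gates is applied to $\rho$. This turns it into a random basis state $\ket{\bm a}$.
\item A random $X^{\bm v}$ is applied just before the measurement, and $\bm v$ is added to the outcome modulo~$2$.
\end{enumerate}
After the last step, a basis state $\ket x$ produces readout $y$ with probability $\E\bra{x\oplus\bm v}M_{y\oplus\bm v}\ket{x\oplus\bm v}$. This depends only on $x\oplus y$. So the measurement adds a random string $\bm a'$ independent of $x$. Put $\be=\bm a\oplus\bm a'$; this is the readout of the empty experiment. We have shown the following.

\begin{fact}\label{fact:readout}
We may treat $\calE$ and all $\mathcal F_G$ as Pauli channels. If the gates and Pauli errors in an experiment multiply to $\sigma_D$ up to phase, then the readout is $\ol D\oplus\be$, where $\be$ is independent of those gates and errors.
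\end{fact}

\begin{definition}
The device has \emph{SPAM rate $\delta$} if $\Pr[\be_i=1\text{ for all }i\in S]\le(\delta/2)^{|S|}$ for every $S\subseteq[n]$. Put $r=1-\delta$. Call a bit string \emph{light} if at most a $\frac12-\frac r4$ fraction of its bits are $1$, and let $f$ be the indicator of being light.
\end{definition}

The only property of the SPAM that we use is the next one, which goes back to~\cite{PS97}.

\begin{fact}\label{fact:light}
Let $|S|\ge k$ and $\mu=e^{-r^2k/8}$. Then $\be_S$ is light except with probability at most $\mu$. A uniform string on $S$ is light with probability at most $\mu$.
\end{fact}

\begin{proof}
For $\lambda\ge0$, expanding the product gives $\E\prod_{i\in S}(1+\lambda\be_i)\le(1+\lambda\delta/2)^{|S|}$. So the positive exponential moments of $\sum_{i\in S}\be_i$ are at most those of a binomial variable with bias $\frac12-\frac r2$. Both claims now follow from Hoeffding's bound with deviation $r/4$.
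\end{proof}

\section{Individual recovery with perfect gates}\label{sec:perfect}

In this section we construct the scores needed for Proposition~\ref{prop:prune} when $\gamma=0$.

\subsection{Blocks and rotations}

Let $\Delta$ be the maximum degree of $\Gamma$, or $2$ if $\Gamma$ is complete.

\begin{lemma}\label{lem:blocks}
For $2\le k\le n$, the qubits can be partitioned into blocks of size between $k$ and $(\Delta+1)k$. Each block is spanned by a rooted tree in $\Gamma$ of height at most $2\rad^+(k)$, with at most $\Delta$ children per vertex.
\end{lemma}

\begin{proof}
For the complete graph, use balanced binary trees with between $k$ and $2k$ vertices. Otherwise let $t=\rad^+(k)$, and choose a maximal set of centers at pairwise distance more than $2t$. A breadth-first search from all centers at once gives a spanning forest of height at most $2t$. Each tree contains the ball of radius $t$ around its center, so it has at least $k$ vertices.

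While some tree has at least $(\Delta+1)k$ vertices, take a deepest vertex whose subtree has at least $k$ vertices, and cut that subtree off. It has at most $1+\Delta(k-1)\le\Delta k$ vertices, so at least $k$ remain.
\end{proof}

Fix such a partition. For $Q\in\{0,1,2,3\}^n$ define
\[
U_Q=\bigotimes_{\text{blocks }S}\exp\bigl(\tfrac{i\pi}4\sigma_{Q_S}\bigr).
\]

\begin{lemma}\label{lem:depth}
Up to phase, $U_Q$ has a Clifford circuit with at most $8\Delta\,\rad^+(k)$ layers and at most $4|S|$ two-qubit gates in each block $S$.
\end{lemma}

\begin{proof}
Treat the blocks in parallel, and skip those with $Q_S=0$. Single-qubit Clifford gates conjugate $\sigma_{Q_S}$ to a product of $Z$'s. We then clear the non-root vertices, deepest first.

Suppose the current operator contains $Z_v$, and let $u$ be the parent of $v$. If the operator does not contain $Z_u$, one CNOT sends $Z_v$ to $Z_vZ_u$. Then one CNOT in the other direction sends $Z_vZ_u$ to $Z_u$. A CNOT is a CZ up to single-qubit gates, and the edges at one level of a tree split into at most $\Delta$ matchings. So we obtain a circuit $V$ with at most $4\Delta\,\rad^+(k)$ layers and $2|S|$ two-qubit gates such that $V\sigma_{Q_S}V^\dagger=Z_{\mathrm{root}}$. The required rotation is $V^\dagger\exp(\frac{i\pi}4Z_{\mathrm{root}})V$.
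\end{proof}

\subsection{Echo probes}

\begin{definition}\label{def:probe}
In an \emph{echo probe} we choose $\bQ$ uniformly, apply $U_{\bQ}$, use the channel, apply $U_{\bQ}^\dagger$, and obtain a readout $\bR$. For a block $S$ and a string $B$ defined on $S$, the \emph{block score} is
\[
\bh_S(B)=(-1)^{\ip{B_S}{\bQ_S}}\Bigl(f(\bR_S\oplus\ol B_S)-f(\bR_S\oplus\ol B_S\oplus\ol{\bQ}_S)\Bigr)\in\{-1,0,1\}.
\]
\end{definition}

The rotation amplifies a nontrivial error only half of the time. An error that is not amplified may or may not be noticed, depending on its weight and on the SPAM. The subtraction in the score makes these two halves cancel, so we never need to know the chance of noticing it.

\begin{lemma}\label{lem:score}
Suppose the gates are perfect. For every set $\mathcal S$ of blocks and every string $B$ defined on them,
\[
\Bigl|\E\prod_{S\in\mathcal S}\bh_S(B)-\Pr_{\bC\sim\pi}[\bC_S=B_S\text{ for all }S\in\mathcal S]\Bigr|\le3n\mu .
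\]
\end{lemma}

\begin{proof}
Condition on the channel error $C$ and the SPAM string $e$, and consider one block, dropping the subscript $S$. Let $U=\exp(\frac{i\pi}4\sigma_Q)$. If $\ip CQ=0$, then $U^\dagger\sigma_CU=\sigma_C$. Otherwise $U^\dagger\sigma_CU=\sigma_CU^2=i\sigma_C\sigma_Q$. By Fact~\ref{fact:readout},
\[
\bR=\ol C\oplus\ip C{\bQ}\,\ol{\bQ}\oplus e .
\]
Adding $\ol{\bQ}$ to $\bR$ exchanges the two terms of the score. Hence, with $D=B\oplus C$,
\[
\bh(B)=(-1)^{\ip D{\bQ}}\Bigl(f(\ol D\oplus e)-f(\ol D\oplus e\oplus\ol{\bQ})\Bigr).
\]
By~\eqref{eq:orth}, the first term has mean $1[D=0]f(e)$. By Fact~\ref{fact:light}, the second has mean at most $\mu$ in absolute value.

Given $C$ and $e$, the block scores are independent. Suppose $e$ is light on every block. Then the mean of each block score is within $\mu$ of $1[C_S=B_S]$. All these numbers lie in $[-1,1]$, so the two products differ by at most $n\mu$. The remaining values of $e$ have total probability at most $n\mu$, and contribute at most $2n\mu$.
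\end{proof}

For the $k$ of Theorem~\ref{thm:main} we have $3n\mu\le\eps/16$. Proposition~\ref{prop:prune} with $W=1$ now proves that theorem when $\gamma=0$.

\subsection{Using fewer gates}

The next proposition is the algorithmic part of Theorem~\ref{thm:barrier}. It probes only a random subset of the blocks, which amounts to Population Recovery under erasures.

\begin{proposition}\label{prop:fewgates}
Let $\Gamma$ be complete, $\gamma=0$, $\delta\le0.99$, and $\eps$ constant. Then $\pi$ can be estimated in time $\poly(n)$ by experiments with $O(\log\log n)$ layers and $O(n/\log n)$ two-qubit gates.
\end{proposition}

\begin{proof}
Let $d=\lceil\ln n\rceil$. Let $\mathsf U$ be the Chebyshev polynomial with $\mathsf U(\cos\theta)=\sin(d\theta)/\sin\theta$, and put
\[
H(z)=z\,\mathsf U(\sqrt z)^2/d^2=\sum_{j=1}^dH_jz^j .
\]
The three-term recurrence gives $\|\mathsf U\|_1\le3^d$, so $\|H\|_1\le9^d$. Also $H(1)=1$, and $0\le H(z)\le z/(d^2(1-z))$ on $[0,1)$. Thus $0\le H(e^{-u})\le1/(d^2u)$ for $u>0$. Set $u=32/(\eps d^2)$, and take $k=\Theta(\log n)$ large enough that $3n\mu\cdot9^d\le\eps/32$.

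Choose $j$ with probability $|H_j|/\|H\|_1$. Make each block \emph{active} independently with probability $1-e^{-ju}\le32/(\eps d)$, and apply rotations to the active blocks only. The score of a prefix $B$ is $\mathrm{sgn}(H_j)\|H\|_1$ times the product of its active block scores.

Let $\bm N$ be the number of blocks of $B$ on which $\bC$ differs from $B$. None of them is active with probability $e^{-ju\bm N}$. By Lemma~\ref{lem:score}, the mean score is within $\eps/32$ of $\E H(e^{-u\bm N})$, which is within $\eps/32$ of $\Pr[\bm N=0]=\pi(B)$.

Except with probability $\exp(-\Omega(n/\log^2n))$, there are $O(n/\log^2n)$ active blocks. In the exceptional case we skip the experiment and score $0$, which changes the mean by $o(1)$. Now apply Lemma~\ref{lem:depth} and Proposition~\ref{prop:prune}.
\end{proof}

\section{Individual recovery with noisy gates}\label{sec:noisy}

We now show how to recover the mean score of a perfect echo probe from noisy ones.

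\subsection{Folded probes}

Let $0<\gamma\le0.49$. Cut the circuit of Lemma~\ref{lem:depth} into segments, $U_Q=V_L\cdots V_1$, each with at most $\lfloor0.49/\gamma\rfloor$ layers. Allowing empty segments, we can use the same $L$ for every $Q$, with
\begin{equation}\label{eq:L}
L\le1+40\gamma\Delta\,\rad^+(k).
\end{equation}
We implement $V_s^\dagger$ by running the circuit for $V_s$ in reverse.

\begin{definition}
For $j=(j_1,\dots,j_L)$ with all $j_s\ge1$, the \emph{$j$-folded probe} is the echo probe in which each $V_s$ before the channel is replaced by $V_s(V_s^\dagger V_s)^{j_s-1}$. The circuit after the channel is unchanged.
\end{definition}

Call a probability distribution on $\{0,1,2,3\}^n$ \emph{mild} if it gives $0^n$ probability at least $0.51$.

\begin{lemma}\label{lem:fold}
For each $Q$ there are mild distributions $\alpha_s,\beta_s$, not depending on $j$, with the following property. Put $\nu_s=\alpha_s*\beta_s$. Then the noisy $j$-folded probe has the same readout distribution as a probe with perfect gates and error rates
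\[
\pi*\nu_1^{*j_1}*\dots*\nu_L^{*j_L}.
\]
\end{lemma}

\begin{proof}
Calligraphic letters denote channels. Conjugating a Pauli channel by a Clifford gate permutes its error rates and fixes the rate of $0^n$. So the noisy versions of $V_s$ and $V_s^\dagger$ can be written as $\mathcal V_s\mathcal A_s$ and $\mathcal B_s\mathcal V_s^{-1}$, where $\mathcal A_s$ and $\mathcal B_s$ are Pauli channels. Their error rates are mild, by a union bound over the layers of the segment. The folded segment is then $\mathcal V_s\mathcal A_s(\mathcal B_s\mathcal A_s)^{j_s-1}$.

Move all the noise next to $\calE$, and put $\mathcal W_s=\mathcal V_L\cdots\mathcal V_s$. A Pauli channel $\mathcal P$ acting just before $V_s$ in the first half becomes $\mathcal W_s\mathcal P\mathcal W_s^{-1}$. The same is true of one acting just after $V_s^\dagger$ in the second half. Let $\alpha_s$ and $\beta_s$ be the error rates of $\mathcal W_s\mathcal A_s\mathcal W_s^{-1}$ and $\mathcal W_s\mathcal B_s\mathcal W_s^{-1}$. The first half contributes $j_s$ copies of $\alpha_s$ and $j_s-1$ copies of $\beta_s$. The second half contributes one more copy of $\beta_s$.
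\end{proof}

No relation between $\alpha_s$ and $\beta_s$ is needed. We cannot amplify either one separately, but only their convolution appears in the probe.

\subsection{Key lemmas}

We seek a polynomial in $\nu_1,\dots,\nu_L$ that is close to $\one$, and in which every monomial contains every variable. We begin with one variable and constant accuracy.

\begin{lemma}\label{lem:runge}
There is a fixed real polynomial $p$ with $p(0)=0$ such that $\|\one-p(\alpha*\beta)\|_1\le1/8$ for every $n$ and all mild $\alpha,\beta$.
\end{lemma}

\begin{proof}
Let $\phi(u,v)=(0.51+0.49u)(0.51+0.49v)$. For $|u|,|v|\le1.02$, both factors have positive real part. So $\phi$ maps this polydisk onto a compact subset of $\mathbb C\setminus(-\infty,0]$, and that subset is symmetric under conjugation.

Apply Fact~\ref{fact:runge} to $1/z$, take real parts of the coefficients, and multiply by $z$. This gives a real polynomial $p$ with $p(0)=0$ and $|1-p(\phi(u,v))|\le1/(8\cdot51^2)$ on the polydisk. By Cauchy's estimate, the coefficient of $u^av^b$ in $1-p\circ\phi$ is at most $1.02^{-a-b}/(8\cdot51^2)$ in absolute value. Since $\sum_{a\ge0}1.02^{-a}=51$, we get $\|1-p\circ\phi\|_1\le1/8$.

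Finally, mildness means that $\alpha*\beta=\phi(\alpha',\beta')$ for some probability distributions $\alpha',\beta'$. Every monomial in $\alpha',\beta'$ has norm $1$, and the claim follows.
\end{proof}

Correcting each segment separately to accuracy $\eps/L$ would cost $(L/\eps)^{O(L)}$, which is not polynomial. We instead truncate a single joint expansion.

\begin{lemma}\label{lem:joint}
There is a real polynomial $P(z_1,\dots,z_L)$, divisible by $z_1\cdots z_L$, of degree $O(L+\log(1/\eps))$ and with $\|P\|_1\le e^{O(L)}\poly(1/\eps)$, such that
\[
\|\one-P(\nu_1,\dots,\nu_L)\|_1\le\eps/16
\]
whenever each $\nu_s$ is a convolution of two mild distributions.
\end{lemma}

\begin{proof}
Let $J=L+\lceil\log_4(16/\eps)\rceil$. For $i\in\mathbb Z_{\ge0}^L$ write $|i|=\sum_si_s$, and define
\[
P(z)=\prod_{s=1}^Lp(z_s)\cdot\sum_{|i|\le J}\ \prod_{s=1}^L(1-p(z_s))^{i_s}.
\]
Divisibility follows from $p(0)=0$, and the degree is at most $(L+J)\deg p$. There are $\binom{L+t}t\le2^{L+t}$ indices with $|i|\le t$. Hence $\|P\|_1\le(2+2\|p\|_1)^{L+J}$.

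Put $\theta_s=\one-p(\nu_s)$, so that $\|\theta_s\|_1\le1/8$. Without the restriction $|i|\le J$, the sum would converge absolutely to the convolution inverse of $\prod_s(\one-\theta_s)$. Therefore
\[
\|\one-P(\nu_1,\dots,\nu_L)\|_1\le(9/8)^L\sum_{t>J}2^{L+t}8^{-t}\le(9/4)^L4^{-J}\le\eps/16.\qedhere
\]
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $\gamma=0$ was proved in Section~\ref{sec:perfect}. Otherwise write $P=\sum_jP_jz^j$ and $W=\|P\|_1$. In each experiment, choose $\bQ$ uniformly, choose $j$ with probability $|P_j|/W$, and run the $j$-folded probe. The score of a prefix is $\mathrm{sgn}(P_j)W$ times the product of its block scores.

Fix $Q$. With perfect gates, the mean of a product of block scores is a linear function of the error rates, with coefficients in $[-1,1]$. By Lemma~\ref{lem:fold}, our mean score is this linear function evaluated at $\pi*P(\nu_1,\dots,\nu_L)$. By Lemma~\ref{lem:joint}, it is within $\eps/16$ of the value at $\pi$. Averaging over $\bQ$ and using Lemma~\ref{lem:score}, the mean score of every prefix $B$ is within $\eps/8$ of $\pi(B)$.

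Now apply Proposition~\ref{prop:prune} with $k'=(\Delta+1)k=O(\log(n/\eps))$. By~\eqref{eq:L},
\[
W\le\poly(1/\eps)\exp\bigl(O(\gamma\,\rad^+(k))\bigr),
\]
which gives the stated $m$. Since $L=O(\log(n/\eps))$, the polynomial $P$ has at most $2^{L+\deg P}=\poly(n/\eps)$ monomials. So all classical work takes polynomial time.
\end{proof}

\begin{remark}
We may take $\calE$ to be a twirled noisy layer applied twice, which would ideally be the identity. The device then learns the Pauli error rates of its own squared layers, with no trusted entangling operation. The noise of a single application is in general not identifiable under unknown SPAM~\cite{CLO23}.
\end{remark}

Repeating the channel gives multiplicative precision.

\begin{corollary}\label{cor:mult}
Suppose we are also given $0<\eta\le1/4$ with $\pi(0^n)\ge1-\eta$. Then $\pi$ can be estimated to $\ell_\infty$ precision $\eps\eta$ by $O(\log(1/\eps))$ runs of Theorem~\ref{thm:main} at precision $\Theta(\eps^2)$. The number of experiments does not depend on $\eta$, and each uses the channel $O(\log(1/\eps)/\eta)$ times.
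\end{corollary}

\begin{proof}
Let $M=\lfloor1/(4\eta)\rfloor\ge1/(8\eta)$ and $\tau=\pi^{*M}-\one$, so that $\|\tau\|_1\le2M\eta\le1/2$. The Fourier coefficients of $\pi$ lie in $[1-2\eta,1]$ and are thus positive. Comparing Fourier coefficients gives
\[
\pi=\one+\sum_{i\ge1}\binom{1/M}i\tau^{*i},\qquad\text{where }\Bigl|\binom{1/M}i\Bigr|\le\frac1M .
\]
Truncating at $J=\lceil\log_2(24/\eps)\rceil$ causes error at most $2^{-J}/M$. Estimate $\pi^{*M},\dots,\pi^{*JM}$ to precision $4^{-J}$ by applying Theorem~\ref{thm:main} to powers of the twirled channel. This determines $\tau^{*i}$ to precision $2^i4^{-J}$. The total error is at most $3\cdot2^{-J}/M\le\eps\eta$.
\end{proof}

\section{Lower-bounding the number of channel uses}

\subsection{Statement of the main bound}

We give the learner more power than our algorithms use.

\begin{definition}\label{def:protocol}
A \emph{protocol} runs a sequence of experiments, each chosen using the earlier outcomes. An experiment starts from any state. It applies single-qubit unitaries, layers of arbitrary two-qubit unitaries on matchings of $\Gamma$, and any number of uses of $\calE$. The graph may have extra vertices, on which $\calE$ does not act. At the end all qubits are measured with the POVM
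\begin{equation}\label{eq:povm}
M_y=\bigotimes_j\Bigl((1-\delta)\ket{y_j}\bra{y_j}+\tfrac\delta2I\Bigr).
\end{equation}
The protocol knows the SPAM and the gate noise. It must estimate $\pi(0^n)$ to within $0.05$ with probability at least $2/3$, using the channel at most $m$ times in total.
\end{definition}

For integers $w\ge1$ and $a\ge0$, and for $0<q\le1/4$, put
\[
q_w=\frac{(\delta/2)^w}{8w^2},\qquad K(q,a)=\Bigl\lfloor\min\Bigl\{\frac{(qn)^{1/3}}{12},\ \frac n{400a}\Bigr\}\Bigr\rfloor,
\]
where the second term of the minimum is omitted if $a=0$.

\begin{theorem}\label{thm:lower}
Suppose the gates are perfect. If every experiment has at most $d$ layers, then $m\ge\frac132^{K(q_{2^d},0)}$. If every experiment has at most $g$ two-qubit gates, then $m\ge\frac132^{K(q_1,2g)}$.
\end{theorem}

The same proof, with two additions, will give the bounds for noisy gates.

\subsection{Key lemmas}

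For $A\subseteq[n]$, let $\mathcal T_{q,A}$ apply $X$ to each qubit of $A$ independently with probability $q$. We use the same symbol for its action on distributions over $\{0,1\}^n$, which we regard as error rates supported on $\{I,X\}^n$.

The first lemma says that noise after a shallow circuit can be simulated by weaker noise before it. The light cones may overlap and the circuit need not be Clifford, so we cannot simply commute the noise backward.

\begin{lemma}\label{lem:pullback}
Let $V$ be a unitary and $A\subseteq[n]$. Suppose that for each $i\in A$, the operator $Y_i=VX_iV^\dagger$ is supported on a set $S_i$ of at most $w$ qubits, and that each qubit lies in at most $w$ of these sets. Then there is a POVM $(M'_y)$ with
\[
V^\dagger M_yV=\mathcal T_{q_w,A}(M'_y)\qquad\text{for all }y.
\]
\end{lemma}

\begin{proof}
Write $q=q_w$ and define $M'_y=\mathcal T_{q,A}^{-1}(V^\dagger M_yV)$. The inverse map is unital, so these operators sum to $I$. We must show that they are positive semidefinite.

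On qubit $i$, the inverse is a positive multiple of $N\mapsto N-\lambda X_iNX_i$, where $\lambda=q/(1-q)\le2q$. Fix $y$. The $Y_i$ are commuting Hermitian unitaries. Write $Y_D=\prod_{i\in D}Y_i$, and for $T\subseteq A$ define
\[
N_T=\sum_{D\subseteq T}(-\lambda)^{|D|}\,Y_DM_yY_D .
\]
Then $M'_y$ is a positive multiple of $V^\dagger N_AV$, and $N_{T\cup\{i\}}=N_T-\lambda Y_iN_TY_i$ for $i\notin T$. It suffices to prove that for all $T$ and $i\in A\setminus T$,
\begin{equation}\label{eq:lll}
0\preceq\Bigl(1-\frac1{2w^2}\Bigr)N_T\preceq N_{T\cup\{i\}}\preceq N_T .
\end{equation}

We use induction on $|T|$, noting that $N_\emptyset=M_y\succeq0$. Let $T'$ consist of those $j\in T$ with $S_j\cap S_i=\emptyset$. Then $|T\setminus T'|\le w^2$. Add the elements of $T\setminus T'$ to $T'$ one at a time. Since $(1-\frac1{2w^2})^{w^2}\ge\frac12$, the induction hypothesis gives
\[
0\preceq\tfrac12N_{T'}\preceq N_T\preceq N_{T'} .
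\]
The operator $M_y$ is a tensor product, and no $Y_j$ with $j\in T'$ acts on $S_i$. Hence $N_{T'}=M\otimes N'$, where $M$ is the factor of $M_y$ on $S_i$ and $N'\succeq0$. By~\eqref{eq:povm}, $(\delta/2)^wI\preceq M\preceq I$. Therefore
\[
0\preceq Y_iN_TY_i\preceq(Y_iMY_i)\otimes N'\preceq(2/\delta)^wN_{T'}\preceq2(2/\delta)^wN_T .
\]
As $2\lambda(2/\delta)^w\le1/(2w^2)$, this proves~\eqref{eq:lll}.
\end{proof}

The second lemma is the Population Recovery lower bound of~\cite{PSW17,DOS17}, extended to allow some noiseless coordinates.

\begin{lemma}\label{lem:hard}
Suppose $K=K(q,a)\ge1$. There are distributions $\pi_+,\pi_-$ on $\{0,1\}^n$ with $\pi_+(0^n)-\pi_-(0^n)>0.21$ such that
\[
\|\mathcal T_{q,A}(\pi_+-\pi_-)\|_1\le2^{-K}\qquad\text{for every }A\subseteq[n]\text{ with }|A|\ge n-a .
\]
\end{lemma}

\begin{proof}
For $-K\le j\le K$, let $c_j=(-1)^j\binom{2K}{K+j}/\binom{2K}K$. Then $\sum_jc_jF(j)=0$ for every polynomial $F$ of degree below $2K$. For a polynomial $G$ of degree at most $K$, it follows that
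\[
\sum_{j=-K}^K\frac{c_j}{1-2j^2}\bigl(G(j^2)-G(\tfrac12)\bigr)=0 .
\]
The left side is the integral of $G$ against a signed measure on $\{0\}\cup[\frac12,K^2]$. This measure has total mass $0$, mass $1$ at the point $0$, and norm at most $2(1+2\sum_{j\ge1}j^{-2})<8.6$. Normalize its positive and negative parts, and scale their supports by $8/n$. We obtain random variables $\bm p_+,\bm p_-$ in $[0,b]$, where $b=8K^2/n\le1/2$. They have the same first $K$ moments, and
\[
\Pr[\bm p_+=0]>0.23,\qquad\bm p_-\ge4/n .
\]
To sample from $\pi_\pm$, draw $\bm p_\pm$ and then draw $n$ independent bits with that bias. Then $\pi_+(0^n)>0.23$ and $\pi_-(0^n)\le e^{-4}<0.02$.

Let $D_p$ be the product distribution with bias $p$, after applying $\mathcal T_{q,A}$. A calculation on each bit gives
\[
\sum_y\frac{D_p(y)D_{p'}(y)}{D_b(y)}=\prod_{i=1}^n\bigl(1+\kappa_i(p-b)(p'-b)\bigr).
\]
Here $\kappa_i=1/(b(1-b))\le2/b$ for $i\notin A$. For $i\in A$ we have $\kappa_i=(1-2q)^2/(b'(1-b'))\le1/q$, where $b'=q+(1-2q)b\in[q,\frac12]$. So $\Lambda=\sum_i\kappa_i$ satisfies
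\[
\frac{e\Lambda b^2}K\le e\Bigl(\frac{64K^3}{qn}+\frac{16aK}n\Bigr)\le e\Bigl(\frac1{27}+\frac1{25}\Bigr)<\frac14 .
\]
Let $m_s=\E(\bm p_+-b)^s-\E(\bm p_--b)^s$. This is $0$ for $s\le K$, and $|m_s|\le b^s$ always. The $s$th elementary symmetric polynomial of the $\kappa_i$ is at most $\Lambda^s/s!\le(e\Lambda/s)^s$. By Cauchy--Schwarz,
\[
\|\mathcal T_{q,A}(\pi_+-\pi_-)\|_1^2\le\sum_y\frac{\bigl(\E D_{\bm p_+}(y)-\E D_{\bm p_-}(y)\bigr)^2}{D_b(y)}\le\sum_{s>K}\frac{\Lambda^s}{s!}m_s^2\le\sum_{s>K}4^{-s}\le4^{-K}.\qedhere
\]
\end{proof}

\subsection{Completing the proofs}

\paragraph{Setup for the proofs.} Take two Pauli channels whose rates at $0^n$ differ by more than $0.1$. The transcripts of a successful protocol on these channels have total variation distance at least $1/3$.

Replace one channel by the other, one use at a time. Two consecutive hybrids agree until the experiment containing the replaced use, and afterward they process its outcome in the same way. Call the distance between the two outcome distributions of that experiment the \emph{advantage} of the use. If the advantage is always at most $\xi$, then
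\begin{equation}\label{eq:hybrid}
m\ge1/(3\xi).
\end{equation}

To bound an advantage, we may condition on the Pauli errors of all other channel uses and of all layers. The part of the experiment after the replaced use is then a unitary $V$, in which those errors are single-qubit gates. If $V$ satisfies the hypothesis of Lemma~\ref{lem:pullback}, the outcome is obtained by applying $\mathcal T_{q_w,A}$ right after the channel and then measuring $(M'_y)$. For error rates $\pi_\pm$, the advantage is therefore at most
\begin{equation}\label{eq:adv}
\|\mathcal T_{q_w,A}(\pi_+-\pi_-)\|_1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The bounds are trivial if $K=0$. Otherwise use the pair from Lemma~\ref{lem:hard}. With at most $d$ layers, forward and backward light cones have size at most $2^d$. So~\eqref{eq:adv} applies with $w=2^d$ and $A=[n]$. With at most $g$ two-qubit gates, it applies with $w=1$ and with $A$ the set of qubits in $[n]$ that no such gate touches; here $|A|\ge n-2g$. In both cases the advantage is at most $2^{-K}$, and~\eqref{eq:hybrid} finishes the proof.
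\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geometry}]
Let each layer be followed, with probability $\gamma$, by a uniformly random Pauli operator on all qubits. This noise has process fidelity at least $1-\gamma$. Put $c=1/(2\ln(2/\delta))$, $w=\lfloor c\ln n\rfloor$ and $d=\rad^-(w)\le w$. Then $q_w\ge n^{-1/2}/(8w^2)$, so $K=K(q_w,0)\ge n^{1/7}$ for large $n$. Take the corresponding pair from Lemma~\ref{lem:hard}.

If a use is followed by at most $d$ layers in its experiment, all light cones have size at most $w$. By~\eqref{eq:adv}, its advantage is at most $2^{-K}\le e^{-\gamma d}$. If it is followed by more layers, then except with probability $(1-\gamma)^d\le e^{-\gamma d}$, one of them replaces the state by the maximally mixed state. So the advantage is again at most $e^{-\gamma d}$. By~\eqref{eq:hybrid}, $m\ge\frac13e^{\gamma d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
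Part~1 is immediate from Theorem~\ref{thm:lower}.

For part~2, let $c$ be as in the preceding proof. If $2^d\le c\ln n$, then Theorem~\ref{thm:lower} gives $m\ge\exp(\Omega(n^{1/7}))$. If $g=o(n/\log n)$, it gives $m\ge n^{\omega(1)}$. The matching algorithm is Proposition~\ref{prop:fewgates}.

For part~3, let qubit $1$ be completely depolarized just before every layer. This noise has process fidelity $1/4$, which is unchanged if we move it after the layer as in Definition~\ref{def:device}. Take $\pi_\pm$ from Lemma~\ref{lem:hard} on the other $n-1$ qubits, with $q=q_1$ and $a=0$. Define
\[
\pi'_\pm(0,x)=\tfrac12\pi_\pm(x),\qquad\pi'_\pm(1,x)=\tfrac12\pi_\mp(x).
\]
These rates differ by more than $0.1$ at $0^n$, and they have the same marginal on qubits $2,\dots,n$.

Suppose a use is followed by some layer. Only single-qubit gates and Pauli errors occur before the first such layer, so its depolarization of qubit $1$ can be moved directly after the use. The two channels then coincide, and the advantage is $0$. If no layer follows, then~\eqref{eq:adv} applies with $w=1$ and gives advantage $\exp(-\Omega(n^{1/3}))$. Now apply~\eqref{eq:hybrid}.
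\end{proof}

\end{document}
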